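\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathrm{B}(0,1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Margin Transformation for the\\ Group Linear Separable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online classification with bandit feedback when the $K$ classes form $L$ groups. Fakcharoenphol and Prompak [iSAI-NLP'19] showed that the rational kernel turns group weak linear separability with margin $\gamma$ into strong linear separability, and deduced a mistake bound of $K\cdot 2^{\tilde O(\sqrt{1/\gamma}\log L)}$. Their proof estimates the coefficients of powers of Chebyshev polynomials. We give a short, self-contained proof that uses the Taylor series of $\cos\sqrt z$ instead. It yields a larger margin and removes the hidden logarithmic factor from the exponent. We also show that two conventions left implicit in the original theorem are necessary.
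\end{abstract}

\section{Introduction}

In online multiclass classification, a learner sees vectors $x_1,x_2,\ldots$ one at a time and guesses which of $K$ classes each belongs to. With \emph{bandit feedback}~\cite{KST}, it is told only whether its guess was right. The goal is to make few mistakes.

Beygelzimer, P\'al, Sz\"or\'enyi, Thiruvenkatachari, Wei, and Zhang~\cite{BPSTWZ} gave an algorithm that makes $O(K/\gamma^2)$ expected mistakes on examples in the unit ball that are \emph{strongly} separable with margin $\gamma$, meaning that one hyperplane cuts off each class. For \emph{weakly} separable examples, where a class is cut off by an intersection of halfspaces, they showed that the feature map of the rational kernel creates strong separability. Fakcharoenphol and Prompak~\cite{FP} extended this margin transformation to $L$ weakly separable groups, each divided into classes along a single direction. Their margin depends on $L$ and $\gamma$ only.

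Both papers build on a construction of Klivans and Servedio~\cite{KS}. Each halfspace contributes a term that is bounded on its correct side and very large in absolute value on its wrong side, and the terms are added. The term is a power of a Chebyshev polynomial, and most of the work goes into bounding the norm of the sum in the feature space.

In this paper, we keep the sum and change the term to $1-\cos\sqrt z$. Its values and its norm can both be read off from the series for $\cos$ and $\cosh$.

The ingredients have earlier sources. The function $\cos\sqrt z$ is the classical limit of the rescaled Chebyshev polynomials $T_n(1-z/(2n^2))$, and it has long served in their place in antenna design~\cite{vdM}. Shalev-Shwartz, Shamir, and Sridharan~\cite{SSS} showed how to represent a power series in $\ip{v}{x}$ with the rational kernel; our Lemma~\ref{lem:norm} is their computation followed by the binomial theorem. Goel and Klivans~\cite[Section~4.3]{GK} used a related kernel to learn intersections of halfspaces with a margin, and remarked that a Chebyshev approximation gives an exponent with $O(1/\sqrt\gamma)$ dependence on the margin.

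Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ex} gives two examples that explain the hypotheses.

\section{Definitions and problem settings}
\label{sec:def}

We write $[K]=\{1,\ldots,K\}$ and let $\ball$ be the closed unit ball of $\R^d$. Throughout, $\gamma>0$, and the labeled examples are $(x_1,y_1),\ldots,(x_T,y_T)\in\ball\times[K]$. A class $i$ \emph{occurs} if $y_t=i$ for some $t$.

\subsection{Linear separability}
\label{sec:sep}

Labeled examples in an inner product space are \emph{strongly linearly separable with margin $\gamma$}~\cite{BPSTWZ} if some vectors $w_1,\ldots,w_K$ with $\sum_i\|w_i\|^2\le1$ satisfy
\[
\ip{w_i}{x_t}\ge\gamma/2\quad\text{when }y_t=i,
\qquad
\ip{w_i}{x_t}\le-\gamma/2\quad\text{when }y_t\ne i.
\]

Let $g:[K]\to[L]$ assign a group to each class. The examples are \emph{group weakly linearly separable with margin $\gamma$}~\cite{FP} if there are vectors $u_1,\ldots,u_L$ and $u'_1,\ldots,u'_L$, with $\sum_p\|u_p\|^2\le1$ and $\sum_p\|u'_p\|^2\le1$, for which the following hold.
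\begin{enumerate}
\item[(G1)] For every $t$ and every group $p\ne g(y_t)$, we have $\ip{u_{g(y_t)}-u_p}{x_t}\ge\gamma$.
\item[(G2)] Any two distinct classes of a group $p$ can be named $i$ and $j$ so that $\ip{u'_p}{x_t-x_{t'}}\ge2\gamma$ whenever $y_t=i$ and $y_{t'}=j$.
\end{enumerate}
If every group is a single class, this is the usual weak linear separability.

Two conventions of~\cite{FP} need to be made explicit. First, (G2) fixes the direction of the inequality for each pair of \emph{classes}. This is the condition described in the introduction of~\cite{FP} and used in its Lemma~1, although the displayed definition there allows a separate direction for each pair of \emph{examples}. Second, that lemma takes a minimum and a maximum over the examples of each class, and so presumes that every class occurs. Section~\ref{sec:ex} shows that the margin stated in~\cite{FP} is false if either convention is dropped.

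\subsection{Kernel methods}

For a tuple $\alpha=(\alpha_1,\ldots,\alpha_d)$ of non-negative integers, write $|\alpha|=\sum_i\alpha_i$, $x^\alpha=\prod_i x_i^{\alpha_i}$, and $\binom{|\alpha|}{\alpha}=|\alpha|!/\prod_i\alpha_i!$. We use these tuples as the coordinates of $\ell_2$. The feature map $\phi:\ball\to\ell_2$ is
\begin{equation}
\phi(x)_\alpha=2^{-|\alpha|/2}\binom{|\alpha|}{\alpha}^{1/2}x^\alpha .
\label{eq:phi}
\end{equation}
By the multinomial theorem,
\[
\ip{\phi(x)}{\phi(x')}=\sum_{n\ge0}2^{-n}\ip{x}{x'}^n=\frac1{1-\frac12\ip{x}{x'}},
\]
which is the \emph{rational kernel}~\cite{SSS}. In particular, $\|\phi(x)\|^2\le2$. A vector $c\in\ell_2$ \emph{represents} a function $f$ if $f(x)=\ip{c}{\phi(x)}$ for all $x\in\ball$. For instance, a constant $b$ is represented by a vector of norm $|b|$.

\subsection{Multiclass linear classification}

The \textsc{Kernelized Bandit Algorithm} of~\cite{BPSTWZ} implicitly keeps vectors $W_1,\ldots,W_K\in\ell_2$, all initially zero. In round $t$ it forms the set $S_t=\{i:\ip{W_i}{\phi(x_t)}\ge0\}$.
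\begin{itemize}
\item If $S_t\ne\emptyset$, it predicts any $i\in S_t$, and subtracts $\phi(x_t)$ from $W_i$ if this is wrong.
\item If $S_t=\emptyset$, it predicts a uniformly random $i\in[K]$, and adds $\phi(x_t)$ to $W_i$ if this is right.
\end{itemize}
Its mistakes are controlled by the strong margin of the mapped examples $(\phi(x_t),y_t)$. For group weakly separable examples, the main theorem of Fakcharoenphol and Prompak~\cite[Theorem~3]{FP} gives the margin
\begin{equation}
\gamma'=\frac{(840\,rs)^{-rs/2}}{9\sqrt L},
\qquad\text{where }r=\lceil\log_2(2L+2)\rceil,\quad s=\bigl\lceil\sqrt{2/\gamma}\,\bigr\rceil .
\label{eq:old}
\end{equation}

\subsection{Our contribution}

We prove this theorem, with its constants, from first principles. The proof in~\cite{FP} needs growth and coefficient bounds for Chebyshev polynomials, an amplification by taking powers, norm inequalities for sums and powers of multivariate polynomials, and a conversion from coefficient norms to $\ell_2$. It then repeats the estimates for the intra-group boundaries. We replace these steps by the triangle inequality applied to one Taylor series, and we treat all boundaries alike. The factor $(rs)^{rs/2}$ in~\eqref{eq:old} disappears as a result.

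\section{Main result}
\label{sec:main}

Let
\[
N=(L+1)(4L+4)^{\sqrt{2/\gamma}}.
\]

\begin{theorem}[Margin transformation]
\label{thm:main}
Suppose that $(x_1,y_1),\ldots,(x_T,y_T)\in\ball\times[K]$ are group weakly linearly separable with $L$ groups and margin $\gamma>0$. Then $(\phi(x_1),y_1),\ldots,(\phi(x_T),y_T)$ are strongly linearly separable with margin $1/(N\sqrt K)$. If every class occurs, then
\[
\frac1{N\sqrt K}\ \ge\ \frac1{N\sqrt{L(1+1/\gamma)}}\ \ge\ \gamma',
\]
with $\gamma'$ as in~\eqref{eq:old}.
\end{theorem}

The resulting mistake bound holds whether or not every class occurs.

\begin{corollary}[Mistake bound]
\label{cor:mistakes}
On examples in $\ball$ that are group weakly linearly separable with $L$ groups and margin $\gamma$, the \textsc{Kernelized Bandit Algorithm} makes at most $K\bigl(2+8L(1+1/\gamma)N^2\bigr)$ mistakes in expectation. For $\gamma\le1$, this is $K\cdot2^{O(\sqrt{1/\gamma}\,\log(2L))}$.
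\end{corollary}

\subsection{Class boundaries}

We begin by describing each class with $L+1$ affine inequalities. Define the \emph{size} of an affine function $q(x)=b+\ip{v}{x}$ to be $|b|+\sqrt2\,\|v\|$.

\begin{lemma}
\label{lem:boundaries}
Suppose that the examples are group weakly linearly separable with margin $\gamma$.
\begin{enumerate}
\item For each class $i$ that occurs, there are $L+1$ affine functions of size at most $2$ such that all are non-negative at $x_t$ when $y_t=i$, and at least one is at most $-\gamma$ at $x_t$ when $y_t\ne i$.
\item At most $L(1+1/\gamma)$ classes occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=g(i)$, and let $b^-,b^+\in[-1,1]$ be the least and greatest values of $\ip{u'_p}{x_t}$ over the examples of class $i$. Take the functions
\[
\ip{u_p-u_j}{x}\quad(j\in[L]\setminus\{p\}),
\qquad
\tfrac12\bigl(\ip{u'_p}{x}-b^-\bigr),
\qquad
\tfrac12\bigl(b^+-\ip{u'_p}{x}\bigr).
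\]
Their sizes are at most $2$, because $\|u_p-u_j\|^2\le2\|u_p\|^2+2\|u_j\|^2\le2$ and $(1+\sqrt2)/2\le2$. All are non-negative on class $i$, by (G1) and the choice of $b^\pm$. An example from a group $j\ne p$ has $\ip{u_p-u_j}{x_t}\le-\gamma$ by (G1). An example from another class of group $p$ has $\ip{u'_p}{x_t}\le b^--2\gamma$ or $\ip{u'_p}{x_t}\ge b^++2\gamma$ by (G2). This proves part~1.

For part~2, choose one example from each occurring class of a group $p$. Their inner products with $u'_p$ lie in $[-1,1]$ and are at least $2\gamma$ apart, so there are at most $1+1/\gamma$ of them.
\end{proof}

\subsection{Margin transformation}

The size of an affine function controls the cost of representing its powers.

\begin{lemma}[Norm bound]
\label{lem:norm}
If $q(x)=b+\ip{v}{x}$ has size at most $2$, then for every integer $n\ge0$ the function $q^n$ is represented by a vector of norm at most $2^n$.
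\end{lemma}

\begin{proof}
Let $e_k\in\ell_2$ have coordinate $2^{k/2}\binom{k}{\alpha}^{1/2}v^\alpha$ at each $\alpha$ with $|\alpha|=k$, and $0$ elsewhere. By~\eqref{eq:phi} and the multinomial theorem, $\ip{e_k}{\phi(x)}=\ip{v}{x}^k$ and $\|e_k\|^2=2^k\|v\|^{2k}$. Hence $\sum_{k=0}^n\binom nk b^{n-k}e_k$ represents $q^n$, and its norm is at most $(|b|+\sqrt2\,\|v\|)^n\le2^n$.
\end{proof}

The next theorem, proved in Section~\ref{sec:function}, turns many affine inequalities into one linear inequality in $\ell_2$.

\begin{theorem}[Separating an intersection of halfspaces]
\label{thm:sep}
Let $q_1,\ldots,q_m$ be affine functions of size at most $2$, where $m\ge1$, and let $\gamma>0$. There is a vector $c\in\ell_2$ such that, for all $x\in\ball$,
\begin{enumerate}
\item $\ip{c}{\phi(x)}\ge\frac12$ if $q_j(x)\ge0$ for every $j$;
\item $\ip{c}{\phi(x)}\le-\frac12$ if $q_j(x)\le-\gamma$ for some $j$;
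\item $\|c\|\le m(4m)^{\sqrt{2/\gamma}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If class $i$ occurs, let $c_i$ be the vector that Theorem~\ref{thm:sep} gives for the $m=L+1$ functions of Lemma~\ref{lem:boundaries}. Otherwise, let $c_i$ be the vector of norm $\frac12$ representing the constant $-\frac12$. In both cases $\|c_i\|\le N$, and
\begin{equation}
\ip{c_i}{\phi(x_t)}\ge\tfrac12\quad\text{when }y_t=i,
\qquad
\ip{c_i}{\phi(x_t)}\le-\tfrac12\quad\text{when }y_t\ne i.
\label{eq:ci}
\end{equation}
The $K$ vectors $w_i=c_i/(N\sqrt K)$ therefore give strong separability with margin $1/(N\sqrt K)$.

If every class occurs, then $K\le L(1+1/\gamma)$ by Lemma~\ref{lem:boundaries}. The integers $r,s\ge1$ of~\eqref{eq:old} satisfy $2L+2\le2^r$ and $1+1/\gamma\le1+s^2\le4^s$. Thus
\[
N\sqrt{L(1+1/\gamma)}\ \le\ 2^r\,2^{(r+1)s}\,2^s\sqrt L\ \le\ 2^{4rs}\sqrt L\ =\ 256^{rs/2}\sqrt L\ \le\ 1/\gamma'. \qedhere
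\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mistakes}]
We apply the Perceptron analysis of~\cite{BPSTWZ} to each class separately. By~\eqref{eq:ci}, an update of $W_i$ raises $\ip{W_i}{c_i}$ by at least $\frac12$. It raises $\|W_i\|^2$ by at most $2$, since the increment $\pm\phi(x_t)$ has non-positive inner product with $W_i$. After $n$ updates we have $n/2\le\|c_i\|\sqrt{2n}$, so $n\le8\|c_i\|^2$. Hence the classes that occur receive at most $8L(1+1/\gamma)N^2$ updates in total. Every other class receives at most two, all of them subtractions.

A round with $S_t\ne\emptyset$ has a mistake exactly when it has a subtraction. A round with $S_t=\emptyset$ has a mistake with probability $(K-1)/K$ and an addition with probability $1/K$. So the expected number of mistakes is
\[
\mathbb E[\#\text{subtractions}]+(K-1)\,\mathbb E[\#\text{additions}]\ \le\ 2K+8KL(1+1/\gamma)N^2. \qedhere
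\]
\end{proof}

\subsection{Separating functions}
\label{sec:function}

It remains to prove Theorem~\ref{thm:sep}. We use the everywhere convergent series
\[
h(z)=\sum_{n\ge1}\frac{(-1)^{n-1}z^n}{(2n)!}=
\begin{cases}
1-\cos\sqrt z & \text{if }z\ge0,\\
1-\cosh\sqrt{-z} & \text{if }z\le0.
\end{cases}
\]
Note that $h(z)\le2$ for all real $z$, and $h(z)\ge0$ for $z\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $a=\ln(4m)$, so that $\cosh a\ge2m$, and define
\[
f(x)=\frac12+\sum_{j=1}^m h\!\left(\frac{a^2}{\gamma}\,q_j(x)\right).
\]
If every $q_j(x)$ is non-negative, then $f(x)\ge\frac12$. If some $q_j(x)\le-\gamma$, then its term is at most $1-\cosh a\le1-2m$, and so
\[
f(x)\le\tfrac12+(1-2m)+2(m-1)=-\tfrac12 .
\]
Now expand $h$ in its series, and replace the constant $\frac12$ and each power $q_j^n$ by its representing vector from Lemma~\ref{lem:norm}. The norms of the resulting terms add up to at most
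\[
\frac12+m\sum_{n\ge1}\frac{(2a^2/\gamma)^n}{(2n)!}
\ =\ \frac12+m\Bigl(\cosh\bigl(a\sqrt{2/\gamma}\bigr)-1\Bigr)
\ \le\ m\,e^{a\sqrt{2/\gamma}}
\ =\ m(4m)^{\sqrt{2/\gamma}} .
\]
The series therefore converges in $\ell_2$ to a vector $c$ of at most this norm. By continuity of the inner product, $c$ represents $f$.
\end{proof}

\section{Examples}
\label{sec:ex}

The two examples below are not used in the proof. They show that the margin~\eqref{eq:old} requires both conventions of Section~\ref{sec:sep}. In each, $d=L=1$, $u_1=0$ and $u'_1=1$, and we let $w_1,\ldots,w_K$ be any vectors that strongly separate the mapped examples with margin $\rho>0$.

\paragraph{Interleaved classes.}
Let $K=2$ and $\gamma=1/(4n)$, and label the points $j/(2n)$, $0\le j\le n$, by the parity of $j$. Any two of them are at least $2\gamma$ apart, so they would satisfy (G2) if the direction could depend on the pair of examples.

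The function $F(x)=\ip{w_1}{\phi(x)}$ is a power series with coefficients in $[-1,1]$. Comparison with $1/(1-x)$ gives $|F^{(n)}|\le2^{n+1}n!$ on $[0,\frac12]$. The values $F(j/(2n))$ alternate in sign and have absolute value at least $\rho/2$. By the mean value theorem for finite differences, for some $\xi\in[0,\frac12]$,
\[
2^{n-1}\rho\ \le\ \left|\sum_{j=0}^n(-1)^j\binom nj F\!\left(\frac j{2n}\right)\right|
\ =\ \frac{|F^{(n)}(\xi)|}{(2n)^n}\ \le\ \frac{2\,n!}{n^n}\ \le\ 2 .
\]
Thus $\rho\le2^{2-n}$, which for large $n$ is smaller than $\gamma'=2^{-O(\sqrt n\log n)}$.

\paragraph{Classes that do not occur.}
Let $\gamma=\frac12$, let $K$ be arbitrary, and take the single example $(0,1)$. Conditions (G1) and (G2) hold vacuously. Since $\|\phi(0)\|=1$, every $w_i$ has norm at least $\rho/2$, and so $\rho\le2/\sqrt K$. For large $K$ this is smaller than $\gamma'$, which does not depend on $K$. Hence the factor $1/\sqrt K$ in Theorem~\ref{thm:main} is unavoidable when classes may be absent.

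\end{document}
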